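# Tikhonov regularization under a given degree of nonlinearity—rates beyond the benchmark order and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hein and Hofmann derived convergence rates for nonlinear Tikhonov regularization in reflexive Banach spaces from approximate source conditions. They assumed a degree of nonlinearity $(c_1,c_2)$ with $c_1>0$ and $c_1+c_2\le1$, and their Bregman rates do not exceed $\mathcal O(\delta)$. We prove a bound for all $0<c_1\le1$, $0\le c_2<1$ that contains their rates and needs no smallness condition. It gives rates beyond $\mathcal O(\delta)$ for smooth solutions if $c_1+c_2>1$ and the data space is smooth of power type. The misfit exponent must exceed $\kappa=c_1/(1-c_2)$, unless $c_1=1$ or the benchmark source condition holds. For an injective compact derivative and a nonzero subgradient we prove a matching lower bound for the worst operator of the given degree, valid for every parameter choice, in two settings. The first is $c_1+c_2\le1$ with penalties of $L^q$ type, where equality requires a large nonlinearity constant. The second comprises all the above degrees, for quadratic penalties and diagonal derivatives from $\ell^2$ to $\ell^s$, $1<s\le2$, whose consecutive entries have ratios bounded below. For $s=2$ it follows that the classical norm rate $\delta^{2/3}$ can be guaranteed under the classical source condition if and only if $c_1+2c_2\ge2$.

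## 1. Introduction

The *method of approximate source conditions* [11] measures the smoothness of a solution by a distance function. Hein and Hofmann [10] combined it with the *degree of nonlinearity* of [13] and obtained low order rates for nonlinear problems in Banach spaces. They left open whether the method can give rates above the benchmark order $\mathcal O(\delta)$, and whether degrees with $c_1=1$, $c_2>0$ lead to further results.

The low order theory has since been extended by means of variational inequalities (see [1, 5, 7, 16]). Higher rates in Banach spaces are known for linear operators (see [8, 21, 22]). For nonlinear operators the closest results are those of [9, 19, 20], which to our knowledge rest on the degree $(0,1)$ and a *smallness condition* for the source element. In Hilbert spaces one can also use conditions on the derivative in a whole neighbourhood of the solution (see, e.g., [23]). Converse results for linear problems are given in [6, 14, 17], and the saturation of the discrepancy principle for nonlinear problems is studied in [15].

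This paper answers both questions from [10] and shows, in the two settings described in the abstract, that the resulting rates cannot be improved. We consider an *ill-posed operator equation*

$$F(u)=v \tag{1.1}$$

with $F:\mathcal D(F)\subseteq U\to V$, and *noisy data* satisfying

$$\|v^\delta-v\|\le\delta. \tag{1.2}$$

The regularized solutions $u_\alpha^\delta$ are the minimizers of

$$T_\alpha(u):=\|F(u)-v^\delta\|^p+\alpha\Omega(u),\qquad 1<p<\infty, \tag{1.3}$$

over $\mathcal D:=\mathcal D(F)\cap\mathcal D(\Omega)$.

Section 2 collects the assumptions. In section 3 we introduce a rate function $E(\delta)$ and prove the basic error estimate. Section 4 contains the first main theorem, the upper bound $\mathcal O(E(\delta))$, with examples. The second main theorem, in section 5, gives the lower bounds. Section 6 lists what remains open.

For $c_1+c_2\le1$ our upper bound refines [10] by a distance function of known type, and the new contribution in that range is the lower bound. For $c_1+c_2>1$ both bounds appear to be new. Corollaries 4.3 and 5.6 display the exponents explicitly.

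## 2. General assumptions and the degree of nonlinearity

**Assumption 2.1.**

1. *$U$ and $V$ are real reflexive Banach spaces, $F$ is weakly sequentially continuous, and $\mathcal D(F)$ is weakly sequentially closed.*
2. *$\Omega:U\to[0,\infty]$ is convex and lower semi-continuous, and the sets $\{u\in\mathcal D:\|F(u)-v\|\le c,\ \Omega(u)\le c\}$ are bounded.*
3. *$u^\dagger\in\mathcal D$ is an $\Omega$-minimizing solution of (1.1), and $\xi\in\partial\Omega(u^\dagger)$.*
4. *The one-sided directional derivatives of $F$ at $u^\dagger$ are given by a bounded linear operator $A=F'(u^\dagger):U\to V$.*
5. *For some $1\le s\le2$ the space $V$ is $s$-smooth, that is,*

$$\|y+z\|+\|y-z\|\le2+C_V\|z\|^s\qquad\text{for all }y,z\in V\text{ with }\|y\|=1. \tag{2.1}$$

Minimizers of (1.3) then exist (cf [12]). Item 5 is no restriction, since every Banach space is 1-smooth. Hilbert spaces are 2-smooth, and $L^q$ is $\min\{q,2\}$-smooth.

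We shall use (2.1) in the form

$$\|y+z\|^p+\|y-z\|^p\le2+C\|z\|^s\qquad\text{for }\|y\|\le1,\ \|z\|\le1. \tag{2.2}$$

Indeed, the left-hand side is convex and even in $y$, so it suffices to take $\|y\|=1$. Then apply $(1+t)^p\le1+pt+Ct^2$, $|t|\le1$, to $t=\|y\pm z\|-1$.

For $h=u-u^\dagger$ we write

$$G(h):=F(u)-v,\qquad N(h):=G(h)-Ah,\qquad \Delta(h):=\Omega(u)-\Omega(u^\dagger).$$

The *Bregman distance* is

$$D(h):=D_\xi(u,u^\dagger)=\Delta(h)-\langle\xi,h\rangle .$$

The noise is denoted by $e:=v^\delta-v$. For $\rho_0>0$ we put

$$\mathcal M_{\rho_0}:=\{u\in\mathcal D:\|F(u)-v\|\le\rho_0,\ \Omega(u)\le\Omega(u^\dagger)+\rho_0\}.$$

This set is bounded, and $D_\xi(\cdot,u^\dagger)$ is bounded on it.

**Definition 2.2.** *Let $0<c_1\le1$ and $0\le c_2<1$, and let $\mathcal M_{\rho_0}\subseteq\mathcal M\subseteq\mathcal D$ for some $\rho_0>0$. We say that $F$ has degree $(c_1,c_2)$ on $\mathcal M$ with constant $K>0$ if*

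$$\|N(h)\|\le K\|G(h)\|^{c_1}D(h)^{c_2}\qquad\text{for all }h\in H:=\mathcal M-u^\dagger. \tag{2.3}$$

*We set $\kappa:=c_1/(1-c_2)$.*

**Remark 2.3.** There are two cases.

(A) Case $\kappa\le1$, i.e. $c_1+c_2\le1$. This is the range of theorems 4.3 and 4.6 in [10]. The level set used there contains $\mathcal M_{\rho_0}$ for small $\rho_0$ and $\delta$. The pair $(1,0)$ is the tangential cone condition at $u^\dagger$.

(B) Case $\kappa>1$. The main example is the inequality $\|N(h)\|\le C\|G(h)\|\,\|h\|$. If $D$ is $q$-coercive, i.e. $D(h)\ge\underline c\|h\|^q$ on $H$ with $q>1$, it gives the degree $(1,1/q)$ and $\kappa=q/(q-1)$.

## 3. Distance functions and a basic error estimate

The distance function of [10] for the *benchmark source condition* $\xi\in\mathcal R(A^*)$ is $d(R)=\min_{\|w\|\le R}\|\xi-A^*w\|$. We work with the two functions

$$\tilde d(R):=\inf_{\|w\|\le R}\ \sup_{h\in H}\Big\{\langle A^*w-\xi,h\rangle-\tfrac12D(h)\Big\}, \tag{3.1}$$

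$$\psi(\tau):=\sup\{-\Delta(h):h\in H,\ \|Ah\|\le\tau\}. \tag{3.2}$$

Distance functions like (3.1) go back to [5, 7]. Majorants of $\psi$ serve as smoothness conditions for linear problems in [16, 17]. Here $\psi$ enters with the opposite sign, so that *lower* bounds for $\psi$ improve the rate.

For $R>0$ and $\tau\ge\delta>0$ let

$$\mathcal E(R,\tau,\delta):=\tilde d(R)+[R\tau-\psi(\tau)]_++R\,\frac{\delta^s}{\tau^{s-1}}+\big(R\tau^{c_1}\big)^{\frac1{1-c_2}}. \tag{3.3}$$

The first two terms express smoothness, the third noise, and the last nonlinearity. With a fixed $R_0>0$ we define the *rate function*

$$E(\delta):=\inf\{\mathcal E(R,\tau,\delta):R\ge R_0,\ \tau\ge\delta\}. \tag{3.4}$$

**Lemma 3.1.**

*(a) We have $0\le\psi(\tau)\le\min\{\Omega(u^\dagger),\ \tilde d(R)+R\tau\}$.*

*(b) The function $\tilde d$ is non-negative and non-increasing. It vanishes for $R\ge\|w\|$ if $\xi=A^*w$. Moreover $\tilde d\le Cd$ if $H$ is bounded, and $\tilde d\le Cd^{q/(q-1)}$ if $D$ is $q$-coercive.*

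*(c) If $\tilde d(R)\to0$ as $R\to\infty$, then $E(\delta)\to0$ as $\delta\to0$. In any case there is $c>0$ such that*

$$E(\delta)\ge c\,\delta^{\kappa^*}\quad(0<\delta\le1),\qquad \kappa^*:=\min\Big\{\kappa,\frac{s\kappa}{\kappa+s-1}\Big\}. \tag{3.5}$$

**Proof.** Items (a) and (b) follow from the definitions, from $0\in H$, and from Young's inequality. For the first claim in (c), take $\tau=\delta$ and a large fixed $R$.

The last term of (3.3) is at least $c\delta^\kappa$. Put $\tau_0:=\delta^{s/(\kappa+s-1)}$. If $\tau\ge\tau_0$, the last term is at least $c\tau_0^\kappa$. If $\tau\le\tau_0$, the third term is at least $R_0\tau_0^\kappa$. This proves (3.5). □

In the next lemma the minimizer is compared with a shifted element instead of $u^\dagger$, an idea we take from Neubauer [18, 19].

**Lemma 3.2.** *Let assumption 2.1 and (2.3) hold. Let $R>0$ and $\tau\ge\delta$ be such that $\varepsilon:=\mathcal E(R,\tau,\delta)$ is finite, and put*

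$$\alpha:=\frac{p\,\tau^p}{R\tau+\varepsilon}. \tag{3.6}$$

*Then every minimizer $u^\dagger+h\in\mathcal M$ of $T_\alpha$ satisfies $D(h)\le C\varepsilon$. The constant depends only on $p,s,C_V,c_1,c_2,K$ and, if $\kappa\ge p$, on an upper bound for $R^{1-c_1}D(h)^{c_1+c_2-1}$.*

**Proof.** Put $Q:=R\tau+\varepsilon$. From (3.3) we have

$$R\tau^{c_1}\le\varepsilon^{1-c_2},\qquad Q(\delta/\tau)^s\le2\varepsilon. \tag{3.7}$$

Since $\tilde d(R)<\varepsilon$, there is $w$ with $\|w\|\le R$ and

$$\Delta(g)\ge\tfrac12D(g)+\langle w,Ag\rangle-\varepsilon\qquad\text{for all }g\in H. \tag{3.8}$$

*Step 1: the comparison element.* Let $K_1:=\max\{1,8K\}$. We find $\bar h\in H$ such that, with $n:=\|N(\bar h)\|/\tau$,

$$\|A\bar h\|\le\tau,\qquad \Delta(\bar h)\le-R\tau+K_1\varepsilon,\qquad n\le1,\qquad Qn\le16K\varepsilon. \tag{3.9}$$

If $R\tau\le K_1\varepsilon$, take $\bar h=0$. Otherwise we use $\psi(\tau)>R\tau-\varepsilon$ to choose $\bar h\in H$ with $\|A\bar h\|\le\tau$ and $\Delta(\bar h)\le-R\tau+\varepsilon$. Then (3.8) gives $D(\bar h)\le4\varepsilon$. As $\|G(\bar h)\|\le\tau(1+n)$, we obtain from (2.3) and (3.7)

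$$n\le\frac{K\tau^{c_1}(1+n)^{c_1}(4\varepsilon)^{c_2}}{\tau}\le\frac{4K\varepsilon}{R\tau}(1+n)\le\frac{1+n}{2}.$$

Hence $n\le1$ and $Qn\le2R\tau n\le16K\varepsilon$, which proves (3.9).

Combining (3.8) and (3.9), we get

$$\Delta(g)-\Delta(\bar h)\ge\tfrac12D(g)+\langle w,Ag\rangle+Q-C\varepsilon\qquad\text{for all }g\in H. \tag{3.10}$$

For $g=\bar h$ and $\bar y:=A\bar h$ this shows that $\langle w,\bar y\rangle+Q\le C\varepsilon$.

*Step 2: the misfit of $\bar h$.* Define

$$\phi(y):=\frac{\|y\|^p-\tau^p}{\alpha},\qquad \Gamma(x):=\frac{x^p-1}{p}-x+1\ge0\quad(x\ge0).$$

Because $\|w\|\le Q/\tau$, we have

$$\phi(y)+\langle w,y\rangle+Q\ge Q\,\Gamma(\|y\|/\tau)\qquad\text{for all }y\in V. \tag{3.11}$$

In particular $\phi(\bar y+e)\ge-\langle w,e\rangle-C\varepsilon$. On the other hand, (2.2) and (3.7) yield

$$\phi(\bar y+e)+\phi(\bar y-e)\le CQ(\delta/\tau)^s\le C\varepsilon .$$

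Therefore $\phi(\bar y-e)\le\langle w,e\rangle+C\varepsilon$. On the ball of radius $3\tau$ the function $\phi$ has Lipschitz constant $3^{p-1}Q/\tau$. With (3.9) it follows that

$$\phi(G(\bar h)-e)\le\langle w,e\rangle+C\varepsilon. \tag{3.12}$$

*Step 3: the minimizer.* Minimality gives

$$\phi(G(h)-e)+\Delta(h)-\Delta(\bar h)\le\phi(G(\bar h)-e).$$

We insert (3.10) and (3.12) and write $Ah=(G(h)-e)+e-N(h)$. The terms $\langle w,e\rangle$ cancel. With $x:=\|G(h)-e\|/\tau$, the inequalities (3.11) and (2.3) now give

$$Q\,\Gamma(x)+\tfrac12D(h)\le C\varepsilon+KR\tau^{c_1}(1+x)^{c_1}D(h)^{c_2}. \tag{3.13}$$

By (3.7) and Young's inequality,

$$Q\,\Gamma(x)+\tfrac14D(h)\le C\varepsilon(1+x)^\kappa. \tag{3.14}$$

It remains to bound $x$. If $\kappa<p$, a bound follows from (3.14), since $Q\ge\varepsilon$. If $\kappa\ge p$, we write the last term of (3.13) as

$$K\big[R^{1-c_1}D(h)^{c_1+c_2-1}\big]\big(R\tau(1+x)\big)^{c_1}D(h)^{1-c_1}.$$

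By Young's inequality this is at most $\frac12D(h)+CQ(1+x)$. Hence $\Gamma(x)\le C(1+x)$, and $x$ is bounded because $p>1$. □

## 4. Convergence rates

We can now state the first main theorem.

**Theorem 4.1.** *Let assumption 2.1 hold, let $F$ have degree $(c_1,c_2)$ on $\mathcal M$, and let $\tilde d(R)\to0$ as $R\to\infty$. Suppose that*

$$p>\kappa\qquad\text{or}\qquad c_1=1\qquad\text{or}\qquad\xi\in\mathcal R(A^*). \tag{4.1}$$

*Choose $R\ge R_0$ and $\tau\ge\delta$ with $\mathcal E(R,\tau,\delta)\le2E(\delta)$, where $R$ is kept bounded if $\xi\in\mathcal R(A^*)$. Then the a priori parameter choice (3.6) yields*

$$D_\xi(u_\alpha^\delta,u^\dagger)=\mathcal O(E(\delta))\qquad\text{as }\delta\to0, \tag{4.2}$$

*uniformly over all data satisfying (1.2) and all minimizers.*

**Proof.** Such pairs $(R,\tau)$ exist, since $E(\delta)>0$. If $\xi=A^*w$, then $\mathcal E$ increases in $R$ for $R\ge\|w\|$, so we may take $R\le\max\{R_0,\|w\|\}$.

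By lemma 3.1, $\varepsilon:=\mathcal E(R,\tau,\delta)\to0$. Then (3.7) gives $\tau\to0$, and so $\alpha\le p\tau^{p-1}/R_0\to0$. Furthermore $Q\le\psi(\tau)+2\varepsilon\le\Omega(u^\dagger)+2\varepsilon$, whence

$$\frac{\delta^p}{\alpha}\le Q\,\frac\delta\tau\le Q^{1-1/s}(2\varepsilon)^{1/s}\to0 .$$

From $T_\alpha(u_\alpha^\delta)\le T_\alpha(u^\dagger)$ we get

$$\Omega(u_\alpha^\delta)\le\Omega(u^\dagger)+\delta^p/\alpha,\qquad\|F(u_\alpha^\delta)-v^\delta\|^p\le\delta^p+\alpha\Omega(u^\dagger).$$

Thus $u_\alpha^\delta\in\mathcal M_{\rho_0}$ for small $\delta$, and its Bregman distance is bounded. If $\kappa\ge p$, then $c_1+c_2>1$, and (4.1) ensures that $R^{1-c_1}$ is bounded. Lemma 3.2 now gives (4.2). □

**Remark 4.2.** For $\kappa\le1$, condition (4.1) is automatic and $R\delta\le C(R\delta^{c_1})^{1/(1-c_2)}$ for $R\ge R_0$, $\delta\le1$. Taking $\tau=\delta$, we find

$$E(\delta)\asymp\inf_{R\ge R_0}\Big\{\tilde d(R)+(R\delta^{c_1})^{\frac1{1-c_2}}\Big\}.$$

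Let $\mathcal M=\mathcal M_{\rho_0}$ and $\Phi(R)=d(R)^{1/\kappa}R^{-1/c_1}$. Lemma 3.1(b) and the choice $R=\Phi^{-1}(\delta)$ give the rate $\mathcal O(d(\Phi^{-1}(\delta)))$ of [10, theorem 4.3]. Replacing $d$ by $d^{q/(q-1)}$ gives the rate of [10, theorem 4.6].

For $\kappa>1$ the choice $\tau\gg\delta$ pays off. To estimate $\psi$ we use a second distance function, in the spirit of [9].

**Corollary 4.3.** *Let assumption 2.1 hold, and let $F$ have degree $(c_1,c_2)$ with $\kappa\ge1$ on a set $\mathcal M$ that is a neighbourhood of $u^\dagger$. Let $D(h)=\mathcal O(\|h\|^a)$ as $h\to0$, with $a>1$. Suppose that $\xi=A^*w$ with $w\ne0$, and that some $y\in V$ with $\|y\|=1$ and $\langle w,y\rangle=\|w\|$ satisfies*

$$\inf_{\|z\|\le t}\|y-Az\|=\mathcal O(t^{-\beta})\qquad\text{as }t\to\infty,\quad\beta>0 .$$

*Put $\lambda:=a(1+\beta s)/(a+\beta s)$, or $\lambda:=a$ if $y\in\mathcal R(A)$. Then for every $p>1$ there is an a priori parameter choice with*

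$$D_\xi(u_\alpha^\delta,u^\dagger)=\mathcal O\big(\delta^{\frac{s\omega}{\omega+s-1}}\big),\qquad\omega:=\min\{\lambda,\kappa\}. \tag{4.3}$$

**Proof.** Take $R=R_0=\|w\|$, so that $\tilde d(R)=0$. Let $\|z\|\le t$, and suppose that $y':=Az-y$ has norm at most $1/2$. The numbers $R\|y\pm y'\|-\langle w,y\pm y'\rangle$ are non-negative, and by (2.1) their sum is at most $RC_V\|y'\|^s$. For small $\tau t$ the element $h:=-\tau z/\|Az\|$ lies in $H$, and therefore

$$R\tau-\psi(\tau)\le R\tau+\Delta(h)\le2RC_V\tau\|y'\|^s+C(\tau t)^a .$$

Choose $t=\tau^{-(a-1)/(a+\beta s)}$, or a fixed $z$ with $Az=y$ if there is one. Then the right-hand side is $\mathcal O(\tau^\lambda)$. Thus $\mathcal E(R,\tau,\delta)=\mathcal O(\tau^\omega+\delta^s\tau^{1-s})$, and we take $\tau=\delta^{s/(\omega+s-1)}$. □

The exponent in (4.3) exceeds one whenever $s>1$ and $\kappa>1$. For $\kappa\ge\lambda$ the nonlinearity does not affect it, however large $K\|w\|$ may be.

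**Example 4.4** (low order Hölder rates). Let $\tilde d(R)=\mathcal O(R^{-\beta})$. Taking $\tau=\delta$ and balancing in $R$, we obtain

$$E(\delta)=\mathcal O\Big(\delta^{\frac{\beta}{\beta+1}}+\delta^{\frac{\beta c_1}{1+\beta(1-c_2)}}\Big).$$

This can be better than the rates of [10] by a power of $\delta$. Let $U=\ell^q$ with $1<q<2$, $V=\ell^2$ and $\Omega=\frac1q\|\cdot\|^q$. Let $A=\operatorname{diag}(2^{-n})$ and $\xi_n=2^{-\nu n}$ with $0<\nu<1$. Then $d(R)\asymp R^{-\nu/(1-\nu)}$, and $D$ is not coercive with any exponent below 2. So [10] corresponds at best to $\beta=2\nu/(1-\nu)$.

Now put $q'=q/(q-1)>2$, and let $w_n=2^n\xi_n$ for $n\le j$ and $w_n=0$ otherwise. Then $\|w\|\asymp2^{(1-\nu)j}$. By coordinatewise homogeneity the supremum in (3.1) is at most $C\sum_{n>j}\xi_n^{q'}$. Hence we may take $\beta=q'\nu/(1-\nu)$.

**Example 4.5** (high order rates in Hilbert spaces). Let $U,V$ be Hilbert spaces, $\Omega(u)=\|u-u^*\|^2$, and let $\mathcal M$ be a neighbourhood of $u^\dagger$. Assume

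$$0\ne u^\dagger-u^*\in\mathcal R\big((A^*A)^{\nu/2}\big),\qquad1<\nu\le2 .$$

Here $a=s=2$. For $\nu<2$ spectral cut-off gives $\beta=(\nu-1)/(2-\nu)$, and for $\nu=2$ we have $y\in\mathcal R(A)$. In both cases $\lambda=\nu$. For $\kappa\ge1$ we obtain

$$\|u_\alpha^\delta-u^\dagger\|=\mathcal O\big(\delta^{\frac{\omega}{\omega+1}}\big),\qquad\omega=\min\{\nu,\kappa\}.$$

The degree $(1,1/2)$, singled out at the end of [10], thus gives all rates up to $\delta^{2/3}$.

## 5. Lower bounds

We now fix $A$, $\Omega$, $u^\dagger$, $\xi$ and $v$, and let the operator $F$ vary.

**Assumption 5.1.**

1. *$U$ and $V$ are real reflexive Banach spaces, $\dim U=\infty$, and (2.1) holds. The linear operator $A:U\to V$ is injective and compact.*
2. *$\Omega:U\to[0,\infty)$ is convex and continuous, and $0\ne\xi\in\partial\Omega(u^\dagger)$. Both $\Omega$ and $D$ have bounded sublevel sets.*
3. *There are $L\ge1$ and $1<a\le b$ with*

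$$L^{-1}t^aD(h)\le D(th)\le Lt^bD(h)\qquad\text{for all }h\in U,\ t\ge1. \tag{5.1}$$

**Example 5.2.** Items 2 and 3 hold for $\Omega=\frac1q\|u-u^*\|_q^q$ on $L^q$ or $\ell^q$, where $1<q<\infty$ and $u^\dagger\ne u^*$. Indeed, $D(h)\asymp\int(|u^\dagger-u^*|+|h|)^{q-2}h^2$, so that $a=\min\{q,2\}$ and $b=\max\{q,2\}$.

Let $\mathcal F_K$ be the class of weakly sequentially continuous $F:U\to V$ that satisfy $F(u^\dagger)=v$, have the Fréchet derivative $A$ at $u^\dagger$, and have degree $(c_1,c_2)$ on $\mathcal M=U$ with constant $K$. For all of them $u^\dagger$ is the only solution of (1.1), and the function $E$ is the same. We take $R_0$ so small that $\tilde d(R_0)>0$, which is possible by lemma 5.4 below.

The quantity

$$\operatorname{err}_F(\delta):=\sup_{\|v^\delta-v\|\le\delta}\ \inf\big\{D_\xi(u,u^\dagger):u\text{ minimizes }T_\alpha\text{ for some }\alpha>0\big\}$$

is a lower bound for the worst-case error of every parameter choice, a priori or a posteriori. The second main theorem determines its order.

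**Theorem 5.3.** *Let assumption 5.1 hold, let $0<c_1\le1$ and $0\le c_2<1$, and suppose that one of the following is true.*

*(I) $c_1+c_2<1$.*

*(II) $c_1+c_2=1$, and $K$ is sufficiently large.*

*(III) $U=\ell^2$, $V=\ell^s$ with $1<s\le2$, $\Omega(u)=\|u-u^*\|^2$, and $A=\operatorname{diag}(\sigma_n)$ with $\sigma_{n+1}\ge\gamma\sigma_n>0$ for some $\gamma>0$.*

*Then there are $c,\delta_0>0$ such that*

$$\sup_{F\in\mathcal F_K}\operatorname{err}_F(\delta)\ge c\,E(\delta)\qquad\text{for all }0<\delta\le\delta_0. \tag{5.2}$$

*For every null sequence of noise levels there is a single $F\in\mathcal F_K$ with $\operatorname{err}_F(\delta)\ge cE(\delta)$ along a subsequence. If (4.1) holds, as it always does in cases (I) and (II), then*

$$\sup_{F\in\mathcal F_K}\operatorname{err}_F(\delta)\asymp E(\delta)\qquad\text{as }\delta\to0. \tag{5.3}$$

The proof rests on two lemmas. We write $B_\varepsilon:=\{h\in U:D(h)\le\varepsilon\}$.

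**Lemma 5.4.** *Let assumption 5.1 hold.*

*(a) If $\langle A^*w-\xi,g\rangle\le C_1\varepsilon$ for all $g\in B_\varepsilon$, then $\tilde d(\|w\|)\le C_2\varepsilon$, where $C_2$ depends only on $C_1$, $L$ and $a$.*

*(b) We have $D(h)=\mathcal O(\|h\|^a)$ as $h\to0$, and $\sup_{B_\varepsilon}\|h\|\to0$ as $\varepsilon\to0$.*

*(c) We have $\tilde d(R)>0$ for small $R$, $\tilde d(R)\to0$ as $R\to\infty$, and $\psi(\tau)\to0$ as $\tau\to0$.*

**Proof.** (a) On $B_\varepsilon$ the expression in braces in (3.1) is at most $C_1\varepsilon$. Every $h\notin B_\varepsilon$ has the form $tg$ with $t>1$ and $D(g)=\varepsilon$. For such $h$ the expression is at most $(C_1t-t^a/(2L))\varepsilon$, and the factor is bounded above.

(b) The first claim follows from the left inequality in (5.1), since $D$ is bounded near zero. The right inequality gives $B_\varepsilon\subseteq(L\varepsilon)^{1/b}B_1$ for $L\varepsilon\le1$.

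(c) Take $g$ with $\langle\xi,g\rangle<0$, and test (3.1) with $h=tg$ for small $t>0$. By (b), $\tilde d(R)>0$ whenever $R\|Ag\|<-\langle\xi,g\rangle$. Since $A$ is injective and $U$ is reflexive, $\mathcal R(A^*)$ is dense in $U^*$. As $B_\varepsilon$ is bounded, (a) gives $\tilde d(R)\to0$. The last claim follows from lemma 3.1(a). □

Put $c_0:=2^{-b}/L$, so that $c_0<1/2$.

**Lemma 5.5.** *Under the assumptions of theorem 5.3 there are $c_*,M,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, $\varepsilon:=c_*E(\delta)$ and $\theta:=2\sup_{B_\varepsilon}\|Ah\|$. Then there exist*

- *a weak-to-norm sequentially continuous map $N_\delta:U\to V$,*
- *a number $0<\eta<\theta$ and a finite set $Z\subset B_\varepsilon$ with $\|Az\|\ge\eta$ for $z\in Z$,*
- *elements $z_0\in B_\varepsilon$ and $e\in V$ with $\|e\|\le\delta$,*

*such that, with $G_\delta:=A+N_\delta$:*

*(i) $N_\delta(h)=0$ unless $D(h)>\varepsilon/2$ and $\eta\le\|Ah\|\le\theta$.*

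*(ii) $\|G_\delta(h)\|\le\|Ah\|$ and $\|N_\delta(h)\|\le\min\{M\varepsilon,\ K\|G_\delta(h)\|^{c_1}D(h)^{c_2}\}$.*

*(iii) $\Delta(z_0)<0$ and $\|G_\delta(z_0)-e\|<\|e\|$.*

*(iv) Let $G:U\to V$ agree with $G_\delta$ on $Z$ and near a point $h$. If $h$ minimizes $\|G(\cdot)-e\|^p+\alpha\Delta(\cdot)$ for some $\alpha>0$, then $D(h)>c_0\varepsilon$.*

**Proof.** Write $B:=B_\varepsilon$, and note that $\varepsilon\to0$ as $\delta\to0$. We show that a failure of the assertions would imply

$$E(\delta)\le C\varepsilon \tag{5.4}$$

for small $\delta$. All constants $C$ in this proof are independent of $\delta$, $c_*$ and $M$, and they depend on $K$ only through $\min\{K,1\}$. The choice $c_*:=1/(2C)$ then excludes (5.4).

Put

$$k:=K(\varepsilon/2)^{c_2},\qquad\mu:=k\delta^{c_1}.$$

By (3.5), $\varepsilon\ge cc_*\delta^\kappa$. This has two consequences. First, we can fix $M>12p/R_0$, independent of $\delta$, such that $\mu\le M\varepsilon$. Second, $\mu\ge K(cc_*/2)^{c_2}\delta^\kappa$. Hence $\mu\ge5\delta$ holds in case (I) for small $\delta$, and in case (II) for large $K$.

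For small $\delta$, the inequality $\tilde d(R)\le C\varepsilon$ forces $R>R_0$. Taking $\tau=\delta$ in (3.3), we see that (5.4) holds as soon as some $R$ satisfies

$$\tilde d(R)\le C\varepsilon,\qquad R\delta\le C\varepsilon,\qquad R\mu\le C\varepsilon. \tag{5.5}$$

*Step 1: the operator.* For $t\ge0$ let $r(t)\ge0$ solve $r+kr^{c_1}=t$, and set

$$m(t):=\min\{kr(t)^{c_1},M\varepsilon\},\qquad S(y):=\Big(1-\frac{m(\|y\|)}{\|y\|}\Big)y,\qquad S(0):=0 .$$

The function $kr(t)^{c_1}$ is the inverse of the convex increasing function $x+(x/k)^{1/c_1}$. Thus $m$ is concave and non-decreasing, with $m(0)=0$ and $m(\delta+\mu)=\mu$. The function $t-m(t)$ is increasing and at least $r(t)$, and $S$ is continuous.

Since $A$ is compact, there are unit vectors $g_j\in\ker\xi$ with $Ag_j\to0$. For $h\in B$ choose $0\le t_j\le\operatorname{diam}B$ with $D(h+t_jg_j)=\varepsilon$. This shows that the pairs $(\langle\xi,z\rangle,Az)$ with $D(z)=\varepsilon$ are dense in the relatively compact set $\{(\langle\xi,h\rangle,Ah):h\in B\}$.

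Consequently there is a finite set $Z\subset\{D=\varepsilon\}$ such that every $h\in B$ admits $z\in Z$ with

$$\langle\xi,z-h\rangle\le\varepsilon,\qquad\|S(Az)-S(Ah)\|\le m(\delta)/6. \tag{5.6}$$

Let

$$P:=\sup\{-\langle\xi,h\rangle:h\in B,\ \|Ah\|\le\delta+\mu\}.$$

The supremum is unchanged if we require $\|Ah\|<\delta+\mu$. By the same density, we can therefore include in $Z$ a point $z_*$ with $\|Az_*\|\le\delta+\mu$ and $-\langle\xi,z_*\rangle\ge P-\varepsilon$.

Choose $\zeta_z\in\partial D(z)$ for $z\in Z$, and put

$$\ell(h):=\max_{z\in Z}\{\varepsilon+\langle\zeta_z,h-z\rangle\}.$$

Then $\ell$ is weakly continuous, $\ell\le D$, and $\ell=\varepsilon$ on $Z$. Let $\eta:=\frac12\min_Z\|Az\|>0$, and take continuous functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ as follows. The first vanishes on $(-\infty,\varepsilon/2]$ and has $\chi_1(\varepsilon)=1$. The second vanishes outside $[\eta,\theta]$ and equals one on $[2\eta,\theta/2]$. Define

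$$N_\delta(h):=\chi_1(\ell(h))\,\chi_2(\|Ah\|)\,\big(S(Ah)-Ah\big).$$

This map is weak-to-norm sequentially continuous, it satisfies (i), and $G_\delta=S\circ A$ on $Z$. With $t=\|Ah\|$ we have $r(t)\le\|G_\delta(h)\|\le t$ and $\|N_\delta(h)\|\le m(t)$. Since $k\le KD(h)^{c_2}$ wherever $N_\delta(h)\ne0$, (ii) follows.

*Step 2: accurate minimizers.* Let $\|e\|\le\delta$, and suppose that $h$ is as in (iv), but with $D(h)\le c_0\varepsilon$. We call such a point an *accurate minimizer*. By (5.1), $2h\in B$. By (i), $G=A$ near $h$, so $h$ is a local minimizer of the convex function $\|A\cdot-e\|^p+\alpha\Delta$. With $\rho:=\|Ah-e\|$ there is therefore $w\in V^*$ such that

$$A^*w\in\partial\Delta(h),\qquad R:=\|w\|=p\rho^{p-1}/\alpha,\qquad\langle w,e-Ah\rangle=R\rho. \tag{5.7}$$

For $g\in B$ we have

$$\langle A^*w-\xi,g\rangle\le D(h+g)\le\tfrac12D(2h)+\tfrac12D(2g)\le2^bL\varepsilon .$$

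Lemma 5.4(a) gives $\tilde d(R)\le C\varepsilon$, and hence $R>R_0$. We claim that

$$\rho\ge2\delta\quad\Longrightarrow\quad R\,m(\|Ah\|)\le12p\,\varepsilon. \tag{5.8}$$

Indeed, $t:=\|Ah\|$ then lies in $[\delta,3\rho/2]$. With $\vartheta:=m(t)/t$ we get

$$\|S(Ah)-e\|\le(1-\vartheta)\rho+\vartheta\delta\le\rho-m(t)/3 .$$

The point $z$ from (5.6) satisfies $\rho':=\|G(z)-e\|\le\rho-m(t)/6$ and $\Delta(z)-\Delta(h)\le2\varepsilon$. By the minimality of $h$,

$$2\varepsilon\ge\frac{\rho^p-\rho'^{\,p}}{\alpha}\ge\frac{\rho^{p-1}(\rho-\rho')}{\alpha}\ge\frac{R\,m(t)}{6p}.$$

This proves (5.8).

*Step 3: the case $\mu\ge5\delta$.* The ball of radius $\delta+\mu$ in $V$ contains $0\in A(B)$ in its interior. Fenchel duality [2, chapter III] therefore gives

$$P=\min_{w\in V^*}\Big\{(\delta+\mu)\|w\|+\sup_{g\in B}\langle A^*w-\xi,g\rangle\Big\}.$$

Both summands are non-negative. If $P\le4\varepsilon$, lemma 5.4(a) shows that the norm of a minimizing $w$ satisfies (5.5). We may thus assume $P>4\varepsilon$.

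Take $z_0:=z_*$ and $e:=S(Az_*)$. Then $0<\|e\|\le\delta$ and $\Delta(z_*)\le-P+2\varepsilon<-P/2$, so (iii) holds.

Suppose that $h$ is an accurate minimizer. Since $G(z_*)=e$, we have

$$\langle\xi,h\rangle\le\Delta(h)\le\Delta(z_*)<-P/2 .$$

As $2h\in B$, the definition of $P$ forces $\|Ah\|>(\delta+\mu)/2\ge3\delta$. Hence $\rho\ge2\delta$, and $m(\|Ah\|)\ge\mu/2$ by concavity. Now (5.8) gives $R\mu\le24p\varepsilon$, and (5.5) holds.

*Step 4: the case $\mu<5\delta$.* This occurs only in case (III). There $D(h)=\|h\|^2$ and $\sigma_n\to0$. Since $\kappa^*<2$, (3.5) gives $\delta/\sqrt\varepsilon\to0$. For small $\delta$ the first index $n$ with $\sigma_n\le\delta/(2\sqrt\varepsilon)$ thus satisfies

$$\frac{\gamma\delta}{2\sqrt\varepsilon}\le\sigma_n\le\frac{\delta}{2\sqrt\varepsilon}.$$

After a sign change of the $n$th coordinate in both spaces we may assume $\xi_n\le0$. Let $f_n$ be the $n$th unit sequence. As in the linear theory [3], we place the noise in this direction, $e:=\delta f_n$.

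Put $z_0:=t(f_n-\xi)$. Then $\Delta(z_0)=t(\xi_n-\|\xi\|^2)+\mathcal O(t^2)$. The $n$th component of $Az_0$ is a positive multiple of $t$, and the other components contribute $\mathcal O(t^s)$ to $\|Az_0-e\|^s$. Since $s>1$, (iii) holds for small $t>0$.

Suppose that $h$ is an accurate minimizer. Then $|\sigma_nh_n|\le\delta/2$. Hence $\delta-\sigma_nh_n\ge\delta/2$ and $\|Ah\|\le\rho$. The conditions (5.7) imply

$$\sigma_nw_n=\xi_n+2h_n\le2\sqrt\varepsilon,\qquad w_n=R\rho^{1-s}(\delta-\sigma_nh_n)^{s-1}.$$

It follows that

$$\langle w,e\rangle=\delta w_n\le4\varepsilon/\gamma,\qquad R\delta^s\rho^{1-s}\le8\varepsilon/\gamma. \tag{5.9}$$

If $\rho<12\delta$, then $R\delta\le C\varepsilon$, and (5.5) holds because $\mu<5\delta$.

Now let $\rho\ge12\delta$, so that $\|Ah\|\ge\rho/2\ge6\delta$. The subgradient inequality and (5.9) give

$$\psi(\rho)\ge-\Delta(h)\ge-\langle w,Ah\rangle=R\rho-\langle w,e\rangle\ge R\rho-4\varepsilon/\gamma .$$

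For $x\ge\delta$ we have $x+kx^{c_1}\le x(1+\mu/\delta)<6x$. Therefore $r(\|Ah\|)\ge\|Ah\|/6\ge\rho/12$. By (5.8) and $MR_0>12p$, we have $m(\|Ah\|)<M\varepsilon$. Hence $m(\|Ah\|)\ge k(\rho/12)^{c_1}$, and (5.8) yields $R\rho^{c_1}\le C\varepsilon^{1-c_2}$.

All four terms of $\mathcal E(R,\rho,\delta)$ are now bounded by $C\varepsilon$, which is (5.4). □

**Proof of theorem 5.3.** By (i) and (ii) of lemma 5.5, the operator $F(u^\dagger+h):=v+G_\delta(h)$ belongs to $\mathcal F_K$. Applying (iv) with $v^\delta=v+e$ gives (5.2) with $c=c_0c_*$.

Next let $\delta_j\to0$, and mark the objects of lemma 5.5 with the index $j$. By lemma 5.4, $\theta_j\to0$ and $\psi(\theta_j)\to0$. In view of (iii) we can pass to a subsequence with

$$\theta_{j+1}<\min\big\{\eta_j,\ \|Az_{0,j}\|,\ \|e_j\|-\|G_{\delta_j}(z_{0,j})-e_j\|\big\},\qquad\psi(\theta_{j+1})<-\Delta(z_{0,j}).$$

Define $N:=\sum_jN_{\delta_j}$, $G:=A+N$ and $F(u^\dagger+h):=v+G(h)$. At each point at most one summand is nonzero, and the series converges uniformly. So $F$ is weakly sequentially continuous and satisfies (2.3). Moreover

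$$\|N(h)\|\le2M\,D(h)=o(\|h\|)\qquad\text{as }h\to0, \tag{5.10}$$

and therefore $F\in\mathcal F_K$.

Suppose that $u^\dagger+h$ minimizes $T_\alpha$ for the data $v+e_j$, and that $D(h)\le c_0\varepsilon_j$. The maps $G$ and $G_{\delta_j}$ agree on a neighbourhood of $\{g\in B_{\varepsilon_j}:\|Ag\|>\theta_{j+1}\}$, and this set contains $Z_j$ and $z_{0,j}$. By (iv) we must have $\|Ah\|\le\theta_{j+1}$. But then

$$\|G(h)-e_j\|\ge\|e_j\|-\theta_{j+1}>\|G(z_{0,j})-e_j\|,\qquad\Delta(h)\ge-\psi(\theta_{j+1})>\Delta(z_{0,j}).$$

This contradicts minimality. Hence $\operatorname{err}_F(\delta_j)\ge cE(\delta_j)$ for all $j$.

Finally, the proof of theorem 4.1 is uniform over $\mathcal F_K$. Indeed, we can take $\rho_0=1$, and $D_\xi(\cdot,u^\dagger)$ is bounded on the set $\{\Omega\le\Omega(u^\dagger)+1\}$. This gives (5.3). □

**Corollary 5.6.** *Let $U,V$ be infinite-dimensional Hilbert spaces, $\Omega(u)=\|u-u^*\|^2$ and $u^\dagger\ne u^*$. Let $A$ be injective and compact, with singular values satisfying $\inf_n\sigma_{n+1}/\sigma_n>0$. Let $K>0$, $p>1$, $0<c_1\le1$ and $0\le c_2<1$.*

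*(a) There is $F\in\mathcal F_K$ for which no parameter choice achieves, uniformly over the data,*

$$\|u_\alpha^\delta-u^\dagger\|=o\big(\delta^{\min\{\kappa/2,\ \kappa/(\kappa+1)\}}\big).$$

*(b) If $u^\dagger-u^*\in\mathcal R(A^*A)$, then the rate $\|u_\alpha^\delta-u^\dagger\|=\mathcal O(\delta^{2/3})$ is attainable for every $F\in\mathcal F_K$ if and only if $c_1+2c_2\ge2$.*

**Proof.** Replace $V$ by $\overline{\mathcal R(A)}$. The singular value decomposition then puts us in case (III) with $s=2$, and (a) follows from theorem 5.3 and (3.5). Since $c_1+2c_2\ge2$ means $\kappa\ge2$, (b) follows from (a) and example 4.5. □

In this setting the tangential cone condition at $u^\dagger$ guarantees no rate better than $\sqrt\delta$, however smooth the solution and however small the constant.

**Remark 5.7.** The operators constructed above satisfy (5.10), and so they are also of degree $(0,1)$ in the sense of [10]. In case (I) we may take $c_2=0$ and $c_1$ arbitrarily small. Under assumption 5.1, the degree $(0,1)$ with an unrestricted constant therefore guarantees no Hölder rate at all, even if $\xi\in\mathcal R(A^*)$. The difficulty at $c_1=0$ met in [10] thus lies in the regularization method itself. It does not arise under the smallness condition of [4].

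## 6. Conclusions

Under condition (4.1), a single rate function covers the low order results of [10] and rates above the benchmark order. The gain for $c_1+c_2>1$ comes from allowing residuals larger than the noise level and from the term $\psi(\tau)$ in (3.3). In the settings of theorem 5.3 the same function bounds the worst-case error from below, for each individual solution. For Hilbert spaces as in corollary 5.6 this reveals a saturation governed by $\kappa$, which precedes the classical one when $\kappa<2$.

Three points remain open. First, we have not proved (4.2) when $\kappa\ge p$, $c_1<1$ and $\xi\notin\mathcal R(A^*)$ all hold. This case can be avoided by increasing $p$, on which $E$ does not depend. Second, for $c_1+c_2>1$ the lower bound is proved only in case (III). It concerns the worst operator of a given degree, and a particular operator may behave better. Third, our parameter choice is a priori, as in [10]. An a posteriori rule attaining $E(\delta)$ in the whole range would be of interest.

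## References

[1] Boţ R I and Hofmann B 2010 An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems *J. Integral Equations Appl.* **22** 369–92

[2] Ekeland I and Temam R 1976 *Convex Analysis and Variational Problems* (Amsterdam: North-Holland)

[3] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[4] Engl H W, Kunisch K and Neubauer A 1989 Convergence rates for Tikhonov regularization of nonlinear ill-posed problems *Inverse Problems* **5** 523–40

[5] Flemming J 2012 *Generalized Tikhonov Regularization and Modern Convergence Rate Theory in Banach Spaces* (Aachen: Shaker)

[6] Flemming J 2017 A converse result for Banach space convergence rates in Tikhonov-type convex regularization of ill-posed linear equations, arXiv:1712.01499

[7] Flemming J and Hofmann B 2010 A new approach to source conditions in regularization with general residual term *Numer. Funct. Anal. Optim.* **31** (arXiv:0906.3438)

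[8] Grasmair M 2011 Variational inequalities and improved convergence rates for Tikhonov regularisation on Banach spaces, arXiv:1107.2471

[9] Hein T 2009 Tikhonov regularization in Banach spaces—improved convergence rates results *Inverse Problems* **25** 035002

[10] Hein T and Hofmann B 2009 Approximate source conditions for nonlinear ill-posed problems—chances and limitations *Inverse Problems* **25** 035003

[11] Hofmann B 2006 Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators *Math. Methods Appl. Sci.* **29** 351–71

[12] Hofmann B, Kaltenbacher B, Pöschl C and Scherzer O 2007 A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators *Inverse Problems* **23** 987–1010

[13] Hofmann B and Scherzer O 1994 Factors influencing the ill-posedness of nonlinear problems *Inverse Problems* **10** 1277–97

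[14] Hohage T and Weidling F 2016 Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods, arXiv:1603.05133

[15] Jin Q 2024 On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces, arXiv:2405.08269

[16] Kindermann S 2016 Convex Tikhonov regularization in Banach spaces: new results on convergence rates *J. Inverse Ill-Posed Probl.* **24** 341–50

[17] Miller P 2020 Variational regularization theory based on image space approximation rates, arXiv:2009.00490

[18] Neubauer A 1989 Tikhonov regularisation for non-linear ill-posed problems: optimal convergence rates and finite-dimensional approximation *Inverse Problems* **5** 541–57

[19] Neubauer A 2009 On enhanced convergence rates for Tikhonov regularization of nonlinear ill-posed problems in Banach spaces *Inverse Problems* **25** 065009

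[20] Neubauer A, Hein T, Hofmann B, Kindermann S and Tautenhahn U 2010 Improved and extended results for enhanced convergence rates of Tikhonov regularization in Banach spaces *Appl. Anal.* **89** 1729–43

[21] Resmerita E 2005 Regularization of ill-posed problems in Banach spaces: convergence rates *Inverse Problems* **21** 1303–14

[22] Sprung B and Hohage T 2017 Higher order convergence rates for Bregman iterated variational regularization of inverse problems, arXiv:1710.09244

[23] Tautenhahn U and Jin Q 2003 Tikhonov regularization and a posteriori rules for solving nonlinear ill-posed problems *Inverse Problems* **19** 1–21
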